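# Termination of Full-Newton Centering for Linear Optimization Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** Full-Newton step interior-point methods repeat undamped centering steps until a proximity measure is small. We ask from which points this loop terminates, given that no step leaves the interior. We show that, in exact arithmetic, the question is undecidable. There are one rational linear optimization problem and one sequence of rational starting points such that all iterates stay in a compact set of strictly feasible points, yet no algorithm tells which starting points lead to the center. On the way we prove that every polynomial map with rational coefficients, restricted to a bounded box, is reproduced exactly by a fixed number of centering steps of a suitable problem. The orbits involved lie outside the usual quadratic convergence neighborhood until they terminate.

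## 1 Introduction

Consider the primal-dual pair of linear optimization (LO) problems

$$\text{(P)}\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank. The $\mu$-center is the feasible point with $xs=\mu e$. Proximity to it is measured by $\delta=\frac12\|v-v^{-1}\|$, where $v=\sqrt{xs/\mu}$.

Gu, Mansouri, Zangiabadi, Bai and Roos [1] refined the infeasible method of [2]. Their feasibility step aims at the same center as the centering steps that follow it, so a main iteration is a single run of the undamped Newton method. They establish two facts about the first step of this run: its result is positive, and it satisfies $\delta\le2^{-1/4}$. By [3, Theorem II.52], the latter guarantees $\delta^+\le\delta^2$ from then on. This neighborhood is wider than the one in [2], and it is suggested in [1] that adaptive updates could profit from the extra room.

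How far can the neighborhood be widened? The widest choice is the set of all points from which the centering loop stays positive and terminates. We prove that this set can be undecidable, for one fixed problem and even when positivity is guaranteed in advance (Theorem 4.1). The first half of the proof shows that centering steps can reproduce any rational polynomial map on a box (Theorem 3.1).

The closest earlier results known to us concern chaos in affine scaling methods [4, 5] and the PSPACE-completeness of predicting the simplex method [6]. Undecidability of Newton's method for complex polynomials in the real-number model goes back to [7]; our result is for Turing machines and rational data. Simulating machines by dynamical systems is a classical technique [8], and sign conditions along polynomial orbits were recently shown to be undecidable [9]. Prescribing trajectories first and then fitting a high-dimensional system to them is in the spirit of [10]. Our undecidable problem is Conway's [11].

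Section 2 shows how to build a problem with prescribed iterates. Section 3 simulates polynomial maps. An exact simulation never reaches the center, so in Sect. 4 we make it stable and let it switch itself off. Section 5 contains some concluding remarks.

## 2 Full-Newton Centering Steps

### 2.1 Newton Map

We take $\mu=1$ and omit $y$. The centering step maps a strictly feasible $z=(x,s)$ to the unique $\mathcal N(z)=(x^+,s^+)$ that satisfies the equality constraints and

$$sx^++xs^+=xs+e.\tag{1}$$

Our problems have $b=Ae$ and $c=e$. If $L$ is the null space of $A$, the constraints read $x-e\in L$ and $s-e\in L^\perp$, and the center is $z^*=(e,e)$.

We give the coordinates positive rational weights $\lambda_i$ and use the inner product $\sum_i\lambda_ix_is_i$. This loses nothing. After clearing denominators, repeat coordinate $i$ exactly $\lambda_i$ times. The points whose copies agree form an invariant set of the resulting ordinary problem, and there its Newton map is the weighted one.

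Put $(\Delta x,\Delta s)=\mathcal N(z)-z$. By (1), a first-order perturbation $(\dot x,\dot s)\in L\times L^\perp$ evolves by

$$\dot s^+=-\frac sx\,\dot x^++\kappa,\qquad \kappa:=-\frac{\Delta s\,\dot x+\Delta x\,\dot s}{x}.\tag{2}$$

**Lemma 2.1** *Let all weights be at least $\lambda_0$. Let $z$ be feasible, with entries in $[1/K,K]$ and $\|z-z^*\|\le K$. Then the first two derivatives of $\mathcal N$ are bounded on a ball around $z$, with radius and bounds depending only on $K$ and $\lambda_0$. Moreover, $D\mathcal N(z^*)=0$.*

*Proof* If $s\xi+x\xi'=h$ with $\xi\in L$ and $\xi'\in L^\perp$, then $\|\sqrt{s/x}\,\xi\|^2+\|\sqrt{x/s}\,\xi'\|^2=\|h/\sqrt{xs}\|^2$. This bounds the inverse of the Newton system. Since $\|\xi\|_\infty\le\lambda_0^{-1/2}\|\xi\|$, the componentwise product is a bounded bilinear map. Now differentiate (1) twice. The last claim follows from (2). ∎

### 2.2 Prescribed Iterates

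Let $\Omega$ be a set of *states*, some of which have a designated successor. A *column* is a pair of positive functions $x,s$ on $\Omega$ that satisfies the scalar equation (1) between each state and its successor. Its *moment* is the function $(x-1)\otimes(s-1)$ on $\Omega\times\Omega$.

**Lemma 2.2** *Suppose finitely many weighted columns have total moment zero. Let $z(\omega)=(x(\omega),s(\omega))$ collect their values at $\omega$. Then there is an LO problem in which every $z(\omega)$ is strictly feasible, and $\mathcal N(z(\omega))=z(\omega^+)$ whenever $\omega$ has a successor $\omega^+$.*

*Proof* Let $L$ be the span of the vectors $x(\omega)-e$. The hypothesis says that every $s(\omega')-e$ lies in $L^\perp$. The claim follows from the uniqueness of the Newton step. ∎

Below, rational states are dense and columns are rational functions over $\mathbb Q$. Hence $A$ can be taken rational.

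## 3 Simulation of Polynomial Maps

### 3.1 Pulses

Let $U\subset\mathbb R^d$ be bounded and open. We call the coordinates $u_l$ *registers*. A *signal* is a rational function over $\mathbb Q$ that is defined and bounded on $U$.

A *pulse* is a sequence $(x_j,s_j)_{j\in\mathbb Z}$ of signals with positive lower bounds that satisfies (1) and is *at rest*, i.e., equal to $(1,1)$, at all but finitely many *phases* $j$. It is a column on $\mathbb Z\times U$. A *mixture* is a finite family of pulses with positive rational weights. Exchanging $x$ and $s$ gives the *mirror* pulse, whose moment is the transpose.

Let $[f]_j$ be the function that equals the signal $f$ at phase $j$ and vanishes elsewhere, and put $E_j=[1]_j$. A rational combination of the $E_j\otimes E_k$ is a *clock tensor*. We write $\odot$ for the symmetric part of $\otimes$.

Some facts about (1) will be used freely. A *hold* $x_{j+1}=x_j$ gives $s_{j+1}=1/x_j$. By alternating small moves and holds, any rational point $(t,1/t)$ can be reached from rest. Any constant positive point can return to rest in two steps, via a point with $x=1$ or $s=1$. We therefore omit the constant beginning and end of a pulse.

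Finally, put $g=x_{j-1}/(1+x_{j-1}s_{j-1})$ and $\rho=s_{j-1}/x_{j-1}$. Two consecutive instances of (1) give

$$s_j=1/g-\rho x_j,\qquad x_j\,(s_{j+1}-s_j-\rho x_{j+1})=1-x_{j+1}/g.\tag{3}$$

A pulse of *type I at phase $j$* is constant before $j$, has $x_j=X_j+\eta f$ with a constant $X_j\in(0,1/(g\rho))$ and small $\eta$, and has $x_{j+1}=x_{j+2}=g$. By (3), $f$ enters $x$ as $\eta[f]_j$ and enters $s$ as $-\eta\rho([f]_j+[f]_{j+1})$. The constant pulse obtained for $f=0$ is its *carrier*.

### 3.2 Constant Pulses

We first show that any clock tensor can be produced at a fixed cost, provided that the cost is paid early enough.

Let $\mathcal K_J$ be the convex cone generated by the moments of constant pulses that rest outside $[1,J+1]$. By (1), the last point before rest has $(x-1)(s-1)=0$. So we regard $\mathcal K_J$ as a cone in the span of the $E_i\otimes E_k$ with $1\le i,k\le J+1$ and $(i,k)\ne(J+1,J+1)$.

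A tensor on which every nonzero element of the dual cone is positive lies in the interior of $\mathcal K_J$. If it is rational, it is the moment of a mixture.

**Lemma 3.1** *Let $\Phi\ne0$ be in the dual cone of $\mathcal K_J$. Then $a\mapsto-\Phi(a\otimes a)$ is a nonzero positive semidefinite form on the span of $E_1,\dots,E_J$. Consequently, $-\sum_{i\le J}E_i\otimes E_i$ is interior to $\mathcal K_J$.*

*Proof* For small $t$, the pulse with $x=1+ta$ has

$$s_k=1-ta_k+t^2(2a_{k-1}a_k-a_{k-1}^2)+O(t^3).$$

This gives semidefiniteness. Suppose that the form vanishes, and put $\Phi_{ik}=\Phi(E_i\otimes E_k)$. Since $t$ may have either sign, the cubic $\sum_{i,k}\Phi_{ik}a_i(2a_{k-1}a_k-a_{k-1}^2)$ vanishes too. As $\Phi_{ii}=0$, its coefficient of $a_ia_{k-1}^2$ is $-\Phi_{ik}$ for $i<k$. Thus $\Phi_{ik}=0$, and mirrors give $\Phi_{ki}=0$, a contradiction. ∎

Define

$$W_j(f)=\sum_{i=j}^{j+19}[f]_i\odot([f]_i+[f]_{i+1}),\qquad W_j=W_j(1).$$

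**Lemma 3.2** *For every clock tensor $q$ and every sufficiently early $j$, the tensor $q-W_j$ is the moment of a mixture of constant pulses.*

*Proof* By Lemma 3.1, $q-C\sum_{i\in I}E_i\otimes E_i$ is such a moment for some interval $I$ and some $C>0$. So we may assume $q=C\sum_{i\in I}E_i\otimes E_i$. After a shift, $j=1$ and $I=[D,J]$ with $D$ large. Let $\Phi$ be as in Lemma 3.1. Put $G_i=-\Phi_{ii}$ and $R_k=\sum_{i=k}^JG_i$, so that $R_1>0$.

Starting from rest, prescribe successively

$$x_{k-2}=\varepsilon,\quad s_{k-1}=\varepsilon,\quad x_k=X,\quad x_{k+1}=t\in(\tfrac12,1],\quad x_{k+2}=1.$$

Let $\varepsilon\to0$ and then $X\to\infty$. The values $s_{k-2},\dots,s_{k+2}$ are positive and tend to $2,0,2,2,2-1/t$. The symmetrized moment, divided by $X$, tends to

$$E_k\odot\bigl(E_{k-2}-E_{k-1}+E_k+E_{k+1}+(1-1/t)E_{k+2}\bigr).\tag{4}$$

If we prescribe $s_k=1$ instead of $x_k=X$ and then return to rest, we obtain in the same way

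$$E_k\odot(E_{k-2}-E_{k-1}).\tag{5}$$

Let $3\le k<J$. Add (4) with $t\downarrow\frac12$ at the indices $k,\dots,J-1$, then (4) with $t=1$ at $J$, and (5) at $J+1$. The sum telescopes to

$$E_{k-2}\odot E_k+E_{k-1}\odot E_{k+1}-E_{k-1}\odot E_k+\sum_{i=k}^JE_i\otimes E_i,$$

and $\Phi$ is nonnegative on it. Since $|\Phi(E_i\odot E_l)|\le(G_i+G_l)/2$ for $i,l\le J$, we get

$$R_{k+2}\le G_{k-2}+G_{k-1}\le R_{k-2}-R_{k+2}.$$

Thus $R_k$ is at least halved every four indices.

Put $|a|^2=-\Phi(a\otimes a)$ and $S=|E_1|^2+\sum_{i\le20}|E_i+E_{i+1}|^2$. The Cauchy-Schwarz inequality gives $G_i\le iS$ for $i\le4$, whence $R_1\le2(G_1+\dots+G_4)\le20S$. Therefore

$$\Phi(q-W_1)=\tfrac12S-\tfrac12G_{21}-CR_D\ge\bigl(\tfrac1{40}-\tfrac1{64}-C2^{1-D/4}\bigr)R_1,$$

which is positive for large $D$. ∎

### 3.3 Linear Operations

Put $P_j(f)=[f]_j\otimes([f]_j+[f]_{j+1})$. We write $q\rightsquigarrow q'$ if $q'-q$ differs from the moment of a mixture by a clock tensor. One may think of the mixture as consuming $q$ and delivering $q'$. The relation is additive and transitive, and it respects shifts and transposition.

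**Lemma 3.3** *For every signal $f$, we have $P_j(f)\rightsquigarrow0$ and $P_j(f)\rightsquigarrow\frac25P_j(f)^T+2P_{j+1}(f)$.*

*Proof* Let $j=1$, $(x_0,s_0)=(1,1)$ and $(x_1,s_1)=(1+v,1-v)$. Each of the following continuations satisfies (1) identically in $v$ and is positive near $v=v_0$.

| Type | Phase 2 | Phase 3 | Phase 4 | $v_0$ |
|---|---|---|---|---|
| I | $(\frac12,\frac32-v)$ | $(\frac12,2)$ | $(\frac12,2)$ | $0$ |
| II | $(\frac12,\frac32-v)$ | $(1,\frac12+v)$ | $(1,1)$ | $\frac12$ |
| III | $(-\frac72-4v,\frac{11}2-5v)$ | $(\frac8{79},\frac{11}2-5v-\frac{10}{79})$ | $(\frac8{79},\frac{79}8)$ | $-\frac{569}{632}$ |

Take the *pair* of pulses with $v=v_0\pm\eta f$, each of weight $1/(2\eta^2)$. The terms linear in $f$ cancel. Up to clock tensors, the three moments are

$$\mathrm I=-P_1,\qquad \mathrm{II}=-P_1+[f]_1\otimes[f]_3,\qquad \mathrm{III}=-5P_1+4P_1^T-5[f]_1\otimes[f]_3+20P_2 .$$

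Now use $\mathrm I$ and $\frac12\mathrm{II}+\frac1{10}\mathrm{III}$. ∎

Nonlinear pulses also produce mixed terms $[f]_j\odot E_k$. These can be removed at arbitrarily small cost.

**Lemma 3.4** *For all $j,k$ and every rational $\varepsilon>0$, we have $\varepsilon P_j(f)\rightsquigarrow\pm[f]_j\odot E_k$.*

*Proof* Let $j=1$. Take a type I pulse at phase 1 with carrier $(X,S)$, together with its mirror, each of weight $1/(2|\eta|)$. Up to a clock tensor, the moment is

$$\pm\bigl([f]_1\odot(S-1)-\rho([f]_1+[f]_2)\odot(X-1)\bigr)-\tfrac12|\eta|\rho(P_1+P_1^T).$$

Since $\eta$ is arbitrarily small, Lemma 3.3 reduces the claim to the following: $[f]_1\odot E_k$ is a linear combination of the bracketed tensors and their shifts by one phase.

Let a linear functional $\Phi$ annihilate all these tensors. Put $\psi_k=\Phi([f]_1\odot E_k)$ and $\chi_k=\Phi(([f]_1+[f]_2)\odot E_k)$. For every carrier,

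$$X_0\sum_k\psi_k(S_k-1)=S_0\sum_k\chi_k(X_k-1).\tag{6}$$

We show that $\psi=0$.

The type I carrier in the table can be made to rest outside $[1,4]$. For $k\le-2$ or $k\ge6$, superimpose on it the pulse

$$x=1+tE_k,\qquad s=1-tE_k-\frac{t^2}{1+t}E_{k+1},\tag{7}$$

or its mirror. Varying $t$ gives $\psi_{k+1}=\chi_{k+1}=0$. So only the phases $0,\dots,6$ occur in (6).

For $k=6,5,4$ in turn, move $(X_k,S_k)$ along the line (1). This yields $X_0S_{k-1}\psi_k+S_0X_{k-1}\chi_k=0$. The ratio of the two coefficients is not constant. For $k=6,5$, this is seen by moving the preceding point; for $k=4$ the ratio is $(1+w)^2/w$, where $w=X_0S_0$. Hence $\psi_k=\chi_k=0$.

With two steps up to phase 0, the triple $(X_0,S_0,X_1)$ ranges over the rational points of an open set. By (3),

$$X_0S_1=1+w-S_0X_1,\quad X_0S_2=X_0S_1+\tfrac w{1+w},\quad X_0S_3=1+w,\quad S_0X_2=S_0X_3=\tfrac w{1+w}.$$

Compare in (6) the coefficients of the independent functions $1$, $X_0$, $S_0$, $w$, $S_0X_1$ and $w/(1+w)$. We find

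$$\psi_1+\psi_2+\psi_3=0,\quad \sum\psi_k=\sum\chi_k=\chi_0=0,\quad \chi_1=-\psi_1-\psi_2,\quad \chi_2+\chi_3=\psi_2 .$$

Thus $\psi_0=\psi_1=0$ and $\chi_1=-\psi_2=\psi_3$. The conclusion $\psi_0=0$, shifted by one phase, reads $\Phi([f]_2\odot E_1)=0$. So $\chi_1=\psi_1=0$, and $\psi=0$. ∎

### 3.4 Multiplication

**Lemma 3.5** *For every polynomial map $F$ over $\mathbb Q$ there is a $j$ with $\sum_lP_0(u_l)\rightsquigarrow\sum_lP_j(F_l)$.*

*Proof* Call $f$ attainable if $\sum_lP_0(u_l)\rightsquigarrow\alpha P_j(f)$ for some $j$ and some $\alpha>0$. By Lemma 3.3, finitely many attainable signals can be delivered at a common late phase with any positive rational coefficients. Registers and constants are attainable. So are rational linear combinations of attainable signals, because

$$2P_j(f)+2P_j(f')=P_j(f+f')+P_j(f-f').$$

Let $v$ be attainable with $|v|\le\frac12$, and put $a=\frac{11}{10}$. We claim that $f=1/(a-v)$ is attainable. For $\beta\in\{\frac13,\frac12\}$, consider the points

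$$(1,1),\quad(1+v,1-v),\quad\bigl(\xi,\beta+\tfrac\xi{21}\bigr),\quad\bigl(\tfrac1\beta,\beta+\tfrac\xi{21}-\tfrac1{21\beta}\bigr),\quad\bigl(\tfrac1\beta,\beta\bigr)$$

at the phases $0,\dots,4$, where

$$\xi=\frac{21}{20}\cdot\frac{2-v^2-\beta(1+v)}{a-v}=\frac{21}{20}\,(r_\beta f+v+a+\beta),\qquad r_\beta=\frac{79}{100}-\frac{21}{10}\beta .$$

They are positive and satisfy (1). Since $r_{1/3}>0>r_{1/2}$, we can average the two pulses so that $r_\beta$ has mean zero. Apart from terms with a factor $E_k$, the averaged moment is

$$\tfrac1{20}P_1(v)-\tfrac{21}{20}P_1(v)^T+\tfrac1{20}[v]_1\otimes[v]_3+\tfrac{21}{400}P_2(v)+\alpha P_2(f),\qquad\alpha>0 .$$

A pair of type III cancels the third term. After we add the mirrors, the mixed terms are combinations of $[v]_i\odot E_k$ with $i\ge1$ and of $[f]_i\odot E_k$ with $i\ge2$. Lemmas 3.3 and 3.4 remove them at an arbitrarily small cost in $P_1(v)$ and $P_2(f)$. Hence $CP_1(v)\rightsquigarrow\frac\alpha2P_2(f)$ for some $C$, which proves the claim.

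For small $v$, the signal

$$\frac{a^2}2\Bigl(\frac1{a-v}+\frac1{a+v}\Bigr)=\frac{a^3}{a^2-v^2}$$

is attainable and close to $a$. By the claim its reciprocal is attainable, and hence so is $v^2$. Scaling and polarization give all polynomials. ∎

### 3.5 The Line

Let $Q\subset\mathbb R^d$ be a bounded open box. We build a shift-invariant system, the *line*, which transports $u\in Q$ unchanged. Its *cell* $j$ consists of:

1. for each register, the pairs $\frac12\mathrm I+\frac15\mathrm I^T+\frac14\mathrm{II}+\frac1{20}\mathrm{III}$ at phase $j$, with moment $P_{j+1}(u_l)-P_j(u_l)$ up to a clock tensor;
2. the pulses (7) with $k=j$ and $t=\frac12,-\frac12$, with weights 3 and 1 and total moment $-E_j\otimes E_j$;
3. a *reserve*, which is a constant mixture with moment $-W_j$;
4. a constant mixture that makes the clock part of the total moment equal to $W_j-W_{j-D}$.

Parts 3 and 4 exist by Lemma 3.2, for a fixed large $D$. The moment of cell $j$ is $\Sigma_{j+1}-\Sigma_j$, where

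$$\Sigma_j=\sum_lP_j(u_l)+\sum_{i=j-D}^{j-1}W_i .$$

Each carrier in the table has $x_3s_3=1$. We rescale the tabulated points by $(x,s)\mapsto(tx,s/t)$ so that this point becomes $(1,1)$, and prepend a constant path from rest. Part 1 then has the following property.

**(∗)** *The carriers are at rest from phase $j+2$ on, and the register enters $x$ only at the phases $j$ and $j+1$.*

A *patch* is a modification of a finite stretch of the line. It includes enough unmodified line on both sides that no pulse meets the modified parts of two patches. Any clock tensor left over by a modification is canceled by deleting one sufficiently early reserve and applying Lemma 3.2.

The *circuit* for a polynomial map $F:\mathbb R^d\to\mathbb R^d$ is the patch in which part 1 of some consecutive cells is replaced by the mixture of Lemma 3.5, with $U=Q\cap F^{-1}(Q)$. The later cells transport $F(u)$.

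**Theorem 3.1** *Let $F:\mathbb R^d\to\mathbb R^d$ be a polynomial map with rational coefficients, and let $Q$ be a bounded open box. There are an LO problem with rational data, an integer $p$ and an injective rational affine map $Z$ with the following property. Whenever $u$ and $F(u)$ lie in $Q$, the point $Z(u)$ and its first $p$ centering iterates are strictly feasible, and*

$$\mathcal N^p(Z(u))=Z(F(u)).$$

*Proof* Take a stretch of $p$ cells that contains the circuit, with $p$ larger than the length of every pulse, and read the phases modulo $p$. The states are the pairs $(j,u)$, with $u\in U$ in the circuit and $u\in Q$ elsewhere. The successor of $(j,u)$ is $(j+1,u)$ if this is a state, except at the last phase of the circuit, where it is $(j+1,F(u))$.

The moments telescope to zero, so Lemma 2.2 applies. At a phase of the unmodified line, $u\mapsto z(j,u)$ is affine and injective. Let $Z$ be this map just before the circuit. ∎

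**Remark 3.1** We shall need a lower bound on the weights that is independent of $F$. Suppose that a mixture converts the $P_j(u_l)$ into a positive combination $q'$ of tensors $P_k(f)$ and their transposes. First double the input $n$ times by the fixed mixture from Lemma 3.3. Then apply the conversion with its weights multiplied by $2^n$, and discard $(2^n-1)q'$.

Similarly, to obtain a clock tensor $q$ from a reserve, first double the reserve $n+1$ times by a fixed mixture from Lemma 3.2. Then apply the mixtures for $q$ and $-q$ with the factors $2^n+\frac12$ and $2^n-\frac12$. For large $n$, all weights exceed a constant that depends only on the line.

## 4 Analysis of Termination

From now on $u=(u_0,u_1,u_2,u_3)$, and the box is centered at the origin. We add two patches. The *filter* damps deviations from the prescribed iterates. The *switch* can send the iteration to $z^*$.

### 4.1 The Filter

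The idea is that a column with a tiny $x_m$ forces a linear relation on the next perturbation, even if its weight is too small to matter otherwise.

Let $\ell$ exceed the length of every pulse of the line by at least five. Take a large integer $M$, put $J=[-\ell,M+\ell]$, and let $\varepsilon>0$ be small. For $0\le m\le M$, consider the constant pulse with

$$x_m=\varepsilon^2,\qquad x_{m+1}=x_{m+2}=x_{m+3}=g,\qquad x_{m+4}=2g-g^2,$$

and $x_j=1$ otherwise. Here $g=x_{m-1}/(1+x_{m-1}s_{m-1})$ is recomputed whenever earlier values change. We add the following *clamps at $m$*. The first three kinds are variants of this pulse and have weight $\varepsilon$.

- **(a)** Set $x_{m-1}=t$, for $t=\frac12,\frac23,1$.
- **(b)** Increase $x_j$ by $\eta$, for one $j\in J$ with $j\le m-2$ or $j\ge m+3$. There is one clamp for each such $j$.
- **(c)** Increase both $x_{m+2}$ and $x_{m+3}$ by $\eta$.
- **(d)** For each register and each $j\in J$ with $j=m$ or $j\ge m+2$, take the two type I pulses at phase $j$ with $x_j=X_j\pm u_l/\varepsilon$, each of weight $\varepsilon^3$. Their carrier rests before $m$, has $X_m=\varepsilon^2$, and has $X_k=\frac12$ for $m<k\le\max\{j,m+2\}$.

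Here $\eta$ is a small absolute constant. By (3), all carriers are positive and stay bounded as $\varepsilon\to0$. The pulses (d) are positive once the box is small enough.

The added moment consists of a clock tensor of size $O(\varepsilon)$ and negative multiples, of size $O(\varepsilon)$, of the $P_j(u_l)$. We compensate the latter by lowering the weights of the pairs I in the line. For the remaining clock tensor, we lower the weights in part 2 of the cells by $O(\varepsilon)$ and use Lemma 3.1. This adds constant pulses from a finite family that is independent of $\varepsilon$, with weights $O(\varepsilon)$.

The resulting patch extends beyond $[0,M]$ by a number of phases that is independent of $M$. Let $\Psi$ be the composition of the Newton steps across it. Let $Z_{\rm in}(u)$ and $Z_{\rm out}(u)$ be the prescribed points at its ends, so that $\Psi(Z_{\rm in}(u))=Z_{\rm out}(u)$.

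### 4.2 Contraction of Errors

**Lemma 4.1** *One can choose $M$ and $\varepsilon$ so that, whatever the other patches are, every $h\in L\times L^\perp$ satisfies*

$$\operatorname{dist}\bigl(D\Psi(Z_{\rm in}(0))\,h,\ \operatorname{range}DZ_{\rm out}\bigr)\le\tfrac14\|h\|.$$

*Proof* Let $\|h\|=1$ and follow (2) along the orbit with $u=0$. The symbols $O_M$ and $o(1)$ refer to $\varepsilon\to0$ with $M$ fixed. Constants $C$ do not depend on $M$. All estimates are independent of the other patches, whose columns are at rest and so have $\kappa=0$.

*Step 1: Coordinates.* By the definition of $L$, the perturbation at time $k$ has the form $\dot x_i=\pi_k(x_i-1)$, for a linear functional $\pi_k$ on functions of the state. We call the functions $E_j$ and $[u_l]_j$ in the patch *ports*. Parts 1 and 2 of the cells show that $\pi_k$ is bounded on each port by $C\|\dot x\|'$. Here $\|\cdot\|'$ omits the columns added in Sect. 4.1.

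The vector of the coefficients with which a port occurs in the functions $x_i-1$ belongs to $L$. So $\dot s$ is orthogonal to it. We call this relation the *balance* at the port.

The two members of a pair have the same carrier. In (2) we may therefore replace them by their half-sum, which involves only ports $E_j$, and their half-difference, which involves only ports of one register. We rescale the half-differences in (d), so that they have weight $2\varepsilon$ and $\dot x=\pi_k([u_l]_j)$.

*Step 2: The effect of the clamps.* By (2), $\dot x^+$ minimizes

$$\sum_i\lambda_i\Bigl(\frac{s_i}{2x_i}\xi_i^2-\kappa_i\xi_i\Bigr)\quad\text{over }\xi\in L .$$

In the step from $m$ to $m+1$, call the clamps (a)–(c) at $m$ and the half-differences (d) at $m$ *stiff*. They have $\lambda_is_i/x_i$ of order $1/\varepsilon$.

The combinations of ports that belong to the stiff columns are linearly independent, also in the limit $\varepsilon\to0$. Indeed, subtracting (a) with $t=1$ from (c), and from (b) with $j\ge m+3$, yields a basis for the $E_j$ with $j\ge m+2$. Modulo these, (a) spans $E_{m-1},E_m,E_{m+1}$, as (10) below shows. Each other clamp (b), and each half-difference (d), contributes one new port.

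We claim, by induction on time, that the port values and $\|(\dot x,\dot s)\|'$ are $O_M(1)$. So are the $\dot s_i$ of the added columns, with three exceptions:

- a stiff column has $\dot s_i=O_M(1/\varepsilon)$ at time $m+1$;
- so has clamp (c) at time $m+2$;
- a half-sum (d) has $\dot s_i=O_M(\varepsilon^{-2})$ at time $m+1$.

The hypothesis gives $\kappa_ix_i/s_i=O_M(1)$ on stiff columns and $\lambda_i\kappa_i=O_M(1)$ on the other moving columns. By independence, some bounded $\xi\in L$ has $\xi_i=\kappa_ix_i/s_i$ on all stiff columns. Complete the squares in these columns and compare $\dot x^+$ with $\xi$. This gives $\|\dot x^+\|'=O_M(1)$. Then (2) bounds $\dot s^+$ on the nonstiff columns. The balances and independence give $\varepsilon\dot s_i^+=O_M(1)$ on the stiff ones. Each exception ends at the next hold, where $\Delta x_i=0$ removes $\dot s_i$ from $\kappa_i$. This proves the claim.

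On a clamp, the second factor on the left of (3) vanishes. Differentiating (3) therefore gives, for each stiff column,

$$\dot x_{m+1}=\dot g+o(1)=g^2\bigl(\dot x_{m-1}/x_{m-1}^2-\dot s_{m-1}\bigr)+o(1),\tag{8}$$

where subscripts now denote time. If the carrier rests at $m-2$ and $m-1$, then $\dot s_{m-1}=-\dot x_{m-1}$, and (8) becomes $\dot x_{m+1}=\frac12\dot x_{m-1}+o(1)$.

In the steps up to time 0, the added columns contribute $o(1)$, and each step multiplies $\|(\dot x,\dot s)\|'$ by at most $C$. So the port values up to time 0 are at most $C+o(1)$. We call a quantity at time $k$ *small* if it is bounded by $C2^{-k/2}+o(1)$.

*Step 3: The ports $E_j$.* Subtract (8) for (a) with $t=1$ from (8) for (b) and (c). For $j\in J$ we obtain

$$\pi_{m+1}(E_j)=\tfrac12\pi_{m-1}(E_j)+o(1)\qquad(j\ge m+2\ \text{ or }\ j\le m-4).\tag{9}$$

Hence $\pi_k(E_j)$ is small for $j>k$.

For (a) we have $g=\phi(t):=t/(1+2t-t^2)$. Up to small terms, $\dot s_{m-1}=-\dot x_{m-1}=-(t-1)\pi_{m-1}(E_{m-1})$, and (8) reads

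$$\pi_{m+1}\bigl((t-1)E_{m-1}-E_m+(\phi(t)-1)E_{m+1}\bigr)=(t-1)\phi'(t)\,\pi_{m-1}(E_{m-1}).$$

Subtract the equation for $t=1$ from the other two and divide by $t-1$. Up to small terms,

$$\begin{aligned}\pi_{m+1}(E_{m-1})+\tfrac37\,\pi_{m+1}(E_{m+1})&=\tfrac{20}{49}\,\pi_{m-1}(E_{m-1}),\\ \pi_{m+1}(E_{m-1})+\tfrac{15}{34}\,\pi_{m+1}(E_{m+1})&=\tfrac{117}{289}\,\pi_{m-1}(E_{m-1}).\end{aligned}\tag{10}$$

So $\pi_{m+1}(E_{m+1})+\frac{94}{357}\pi_{m-1}(E_{m-1})$ is small. As $\frac{94}{357}<\frac12$, it follows that $\pi_k(E_k)$ is small. The same three equations then show that $\pi_k(E_j)$ is small for all $j\ge k-2$.

For $j=m-2$ and $j=m-3$, equation (8) for (b) expresses $\pi_{m+1}(E_j)$ by boundedly many values that are already known to be small. Equation (9) covers the earlier ports. Thus $\pi_k(E_j)$ is small for all $j\in J$ and $0\le k\le M+1$.

In a column of the line, $\dot s$ is a bounded combination of the last $\ell$ values of $\dot x$. Hence $\dot s$ is small on the constant pulses and half-sums of the line whose ports lie in $J$.

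Now subtract the balances at $E_{m+2}$ and $E_{m+1}$, at time $m+1$. Clamp (c) at $m-1$ drops out, because its $x$ is the same at these two phases. So do all stiff columns except clamp (c) at $m$. Therefore $\varepsilon\dot s_{m+1}$ is small on that clamp.

*Step 4: The ports of a register.* Write $f_j=[u_l]_j$. The clamps (d) give $\pi_{m+1}(f_j)=\frac12\pi_{m-1}(f_j)+o(1)$ for $j=m$ and for $j\ge m+2$. So $\pi_k(f_j)$ is small for $j>k$ and for $j=k-1$.

Consider the balance at $f_k$ at time $k$. No stiff column occurs in it. By (∗), the columns of the line that occur involve only $f_{k-1},f_k,f_{k+1}$. Up to small terms, the balance is thus a linear relation between $\pi_k(f_k)$ and $\pi_{k-1}(f_{k-1})$. The coefficient of $\pi_k(f_k)$ is a sum of negative terms and is bounded away from zero.

The derivative of the prescribed orbit with respect to $u_l$ satisfies the same relation, with both values equal to 1. Hence $\pi_k(f_k)-\pi_{k-1}(f_{k-1})$ is small.

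*Step 5: Leaving the filter.* Subtract the derivative of the prescribed orbit in the direction $\dot u_l=\pi_{M+1}([u_l]_{M+1})$. We claim that all $\lambda_i\kappa_i$ are then small in the step from $M+1$ to $M+2$.

For the constant pulses and half-sums of the line, and for clamp (c) at $M$, this is Step 3. The other added columns contribute $o(1)$. By (∗), a half-difference of the line that still moves belongs to a cell $j\ge M$. Its $\kappa_i$ depends only on recent values $\pi_k(f_{j'})$ with $j'\ge k-1$, which are now small by Step 4. This proves the claim.

The number of terms that are not $o(1)$ is independent of $M$. So the remainder at time $M+2$ has $\|\cdot\|'\le C2^{-M/2}+o(1)$. Clamp (c) holds in the next step, and the remaining steps change only $C$. At the end, the added columns contribute $o(1)$ to the norm. Choose first $M$ and then $\varepsilon$. ∎

Let $\sigma_l$, for $l=1,2$, change the sign of $u_l$. All our mixtures will be invariant under these two maps. Then $\sigma_l$ also acts as a permutation of the columns, and it commutes with $\mathcal N$.

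Let $\Lambda h\in\mathbb R^4$ minimize $\|D\Psi(Z_{\rm in}(0))h-DZ_{\rm out}\Lambda h\|$. The map $\Lambda$ is linear and commutes with $\sigma_l$. Define $u'=u+\Lambda h$ and $h'$ by

$$\Psi(Z_{\rm in}(u)+h)=Z_{\rm out}(u')+h'.$$

Fix a lower bound $\lambda_0$ for the weights in the line, the filter and Remark 3.1. We have $h'=0$ for $h=0$. By Lemmas 2.1 and 4.1, there is a fixed neighborhood of $(u,h)=(0,0)$ on which $\|\partial h'/\partial h\|\le\frac12$ and $\|\partial h'/\partial u\|\le C\|h\|$. Comparing $(u,h)$ with $(\sigma_lu,\sigma_lh)$, we get

$$\begin{aligned}\|h'\|&\le\tfrac12\|h\|,&\quad\|h'-\sigma_lh'\|&\le\tfrac12\|h-\sigma_lh\|+C|u_l|\,\|h\|,\\ \|u'-u\|&\le C\|h\|,&\quad|u_l'-u_l|&\le C\|h-\sigma_lh\|.\end{aligned}\tag{11}$$

We now change the unit of $u$, so that (11) holds on $Q=(-2,2)^4$. This only puts a constant factor in front of the $P_j(u_l)$ in $\Sigma_j$.

### 4.3 The Switch

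Choose a phase $j_0$. Call the cells before $j_0$ *old* and the others *new*. In an early old cell, delete the pair I of register $u_0$. This frees a positive multiple of some $P_j(u_0)$, which Lemma 3.3 converts into $\sum_{i=j_0-D}^{j_0-1}W_i(u_0)$. Using a reserve, adjust the clock terms so that the old side delivers $\Sigma_{j_0}$ with every $W_i$ replaced by $W_i(u_0)$. By Remark 3.1, the weights can be kept above $\lambda_0$.

Inside this patch we keep only the states with $u_0=1$ and the states with $u=0$. At the latter, all pulses of the new cells are defined to be at rest. In the moments of these pulses, this replaces $[f]_j$ by $[u_0f]_j$ within the patch. Since $u_0u_l=u_l$ on the states that we kept, the new cells consume exactly what the old side delivers. So Lemma 2.2 still applies.

A prescribed point with $u_0=1$ passes the switch with $u$ unchanged. The prescribed point with $u=0$ is carried to $z^*$.

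### 4.4 One Round

Let $F$ be a rational polynomial map that commutes with $\sigma_1$ and $\sigma_2$. We average its circuit over the sign changes and then apply Remark 3.1. We arrange in a cycle the circuit, the switch and $N$ filters. One passage through the cycle is a *round*.

Let $Z(u)$ be the prescribed point before the circuit. For $u_1u_2\ne0$ and $z=Z(u)+h$, put

$$\operatorname{err}(z,u)=\|h\|+\sum_{l=1,2}\frac{\|h-\sigma_lh\|}{|u_l|}.$$

We use the same notation at the other junctions between patches.

**Lemma 4.2** *There are $C_0,r_0>0$ such that, for every such $F$ and every $\gamma>0$, one can choose $N$ and $C_F\ge1$ with the following property. Let $u$ and $v=F(u)$ lie in $[-\frac32,\frac32]^4$, let $u_1u_2\ne0$, and put $\beta=C_F\operatorname{err}(z,u)$.*

*(i) Suppose that $|v_l|\ge\gamma|u_l|/2$ for $l=1,2$ and that $\omega:=|v_0-1|+\beta\le r_0$. Then one round takes $z$ to a point $z'$ such that, for some $u'$,*

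$$C_F\operatorname{err}(z',u')\le\omega/2,\qquad\|u'-v\|\le C_0\omega,\qquad|u_l'/v_l-1|\le C_0\omega\quad(l=1,2).$$

*(ii) If $\|v\|+\beta\le r_0$, then the iterates from $z$ converge to $z^*$.*

*In both cases, the iterates concerned lie in a fixed compact set of strictly feasible points.*

*Proof* Across any patch, Lemma 2.1 and symmetry show that a sufficiently small deviation $h$ from a prescribed orbit becomes a deviation $\tilde h$ with

$$\|\tilde h\|\le C\|h\|,\qquad\|\tilde h-\sigma_l\tilde h\|\le C\|h-\sigma_lh\|+C|u_l|\,\|h\|.$$

Meanwhile all entries stay within a factor 2 of the prescribed ones. The constants depend only on that patch and on $\lambda_0$. In particular, those of the switch and the filters do not depend on $F$ or $N$.

For (i), choose $C_F$ so large that the error after the circuit, relative to $v$, is at most $\beta$. Replace $v_0$ by 1. This changes the deviation by a $\sigma_l$-invariant vector of norm at most $C|v_0-1|$. So the error after the switch is at most $C\omega$.

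By (11), after $n$ filters we have

$$\|h\|\le C2^{-n}\omega,\qquad\|h-\sigma_lh\|\le C(n+1)2^{-n}\omega|v_l|,$$

as long as the registers stay in $Q$ and those with $l=1,2$ stay within a factor 2 of $v_l$. Summing the second line of (11) confirms this proviso for small $r_0$, and gives the bounds on $u'$. Now take $N$ large.

In case (ii), the iterate enters the switch within $Cr_0$ of the prescribed point for $u=0$. So it leaves within $C'r_0$ of $z^*$. By Lemma 2.1, it converges if $r_0$ is small. ∎

### 4.5 Undecidability

We use the following consequence of Conway's theorem [11]. There is a map $G$ of the positive integers into themselves, with $G(k)/k$ periodic in $k$, such that the set of $k$ whose orbit contains 1 is undecidable.

A machine with finitely many control states and two counters $n_1,n_2$ iterates $G$ from $(k,0)$ by alternating two *sweeps*. The first moves $n_1$ to $n_2$, one unit at a time. It records the residue of the number modulo the period, and halts if the number is 1. The second moves the number back while multiplying it by the appropriate fraction, repeatedly subtracting the denominator from $n_2$ and adding the numerator to $n_1$.

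Each step changes each counter by at most one. Within a sweep, each counter takes any given value a bounded number of times. Each counter is zero at least once in any two consecutive sweeps.

**Theorem 4.1** *There are an LO problem with rational data, rational vectors $z^0,z^1$, a rational $\gamma\in(0,1)$ and a compact set of strictly feasible points with the following properties. For every positive integer $k$, all full-Newton centering iterates for $\mu=1$ that start at $z^0+\gamma^kz^1$ lie in this set. Either they converge to the center, or all of them have $\delta>2^{-1/4}$. The set of $k$ for which they converge is undecidable.*

*In particular, termination of the centering loop is undecidable for every threshold $0<\tau\le2^{-1/4}$.*

*Proof* Label the control states by distinct rationals $a\in[0,1]$. We store $a$ in $u_3$, and we store $n_l$ as $u_l\approx\gamma^{n_l}$. Put $b_l=1$ if $n_l=0$, and $b_l=0$ otherwise.

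For a nonhalting $(a,b)$, with next state $a'$ and counter increments $\Delta_l$, define

$$F^{a,b}(u)=\bigl(1,\ \gamma^{\Delta_1}\varphi_{b_1}(u_1),\ \gamma^{\Delta_2}\varphi_{b_2}(u_2),\ a'\bigr),\qquad\varphi_0(t)=t,\quad\varphi_1(t)=\tfrac12t(3-t^2).$$

For a halting $(a,b)$, put $F^{a,b}=0$. The map $\varphi_1$ squares the error of a counter whenever that counter is zero.

Hermite interpolation gives rational polynomials $\chi_{a,b}(u_3,u_1^2,u_2^2)$ that equal 1 at the grid point $(a,b)$ and 0 at the other grid points, with errors of fourth order. They do not depend on $\gamma$. Put $F=\sum\chi_{a,b}F^{a,b}$. This map commutes with $\sigma_1$ and $\sigma_2$. We apply Lemma 4.2 and start at $Z(1,\gamma^k,1,a_{\rm start})$, which has the form $z^0+\gamma^kz^1$.

We compare round $t$ with step $t$ of the machine. Below, $C$ is independent of $\gamma$, $k$ and $t$. Let $d_t$ be the distance from $(u_3,u_1,u_2)$ to $(a,b_1,b_2)$, and put

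$$\xi_{l,t}=\bigl|\log(u_l/\gamma^{n_l})\bigr|,\qquad\nu_0=0,\qquad\nu_{t+1}=\tfrac12\nu_t+\gamma^{-2}d_t^4 .$$

We show by induction that, for small $\gamma$, we have $\nu_t\le\gamma$, $\xi_{l,t}\le\gamma$ and $|u_3-a|\le C\nu_t$ until the machine halts.

Assume this up to time $t$, and put $w_t=\sum_{l=1,2}\gamma^{\max\{n_l,1\}}$. Then $d_t\le C(\nu_t+w_t)\le C\gamma$, so that

$$\nu_{t+1}\le\tfrac34\nu_t+C\gamma w_t.\tag{12}$$

Since $w_t\le2\gamma$, we get $\nu_{t+1}\le C\gamma^2$. The sum of the $w_t$ over a sweep is at most $C\gamma$. By (12), the sum of the $\nu_{t+1}$ over any three sweeps is therefore at most $C\gamma^2$.

At a nonhalting step, components 0 and 3 of $F(u)$ differ from those of $F^{a,b}(u)$ by $O(d_t^4)$. Components 1 and 2 have relative error $O(\gamma^{-2}d_t^4)$. In Lemma 4.2(i) we thus have $\omega_t\le Cd_t^4+\omega_{t-1}/2$, whence $\omega_t\le C\nu_{t+1}\le r_0$. The lemma gives $|u_3'-a'|\le C\nu_{t+1}$ and

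$$\xi_{l,t+1}\le\begin{cases}\xi_{l,t}+C\nu_{t+1},&n_l>0,\\ C\xi_{l,t}^2+C\nu_{t+1},&n_l=0.\end{cases}$$

Sum this from the last zero of counter $l$, or from the start. We obtain $\xi_{l,t+1}\le C\gamma^2\le\gamma$, which completes the induction.

If the machine halts, then $\|F(u)\|=O(\gamma^3)$ and $\beta=O(\gamma^2)$ in that round. By Lemma 4.2(ii), the iterates converge to $z^*$.

If it does not halt, then Lemma 4.2(i) applies forever. At the start of each round, a column from part 2 of the line has $x_is_i$ close to $\frac34$. So $\delta$ does not tend to zero. By [1, Corollary 2.1], no iterate can have $\delta\le2^{-1/4}$.

In both cases the iterates stay in the compact set of Lemma 4.2. They converge exactly when the orbit of $k$ under $G$ contains 1. ∎

## 5 Concluding Remarks

The neighborhood $\delta\le2^{-1/4}$ of [1] is a sufficient condition for the centering loop to terminate. By Theorem 4.1, no computable condition is both sufficient and necessary, even for one fixed problem. Checking that the steps are strictly feasible does not help, since all of them are. Moreover, the length of the terminating runs has no computable bound in terms of the starting point, as such a bound would decide termination.

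These results do not conflict with the iteration bound of [1], whose assumptions keep the iterates in the neighborhood above. They bear on variants that enter the centering loop without a proximity guarantee. They also require exact arithmetic, and the problem that we construct is very large. It would be interesting to know how few variables suffice, and whether termination is decidable for structured classes such as network flow problems.

## References

1. Gu, G., Mansouri, H., Zangiabadi, M., Bai, Y.Q., Roos, C.: Improved full-Newton step O(nL) infeasible interior-point method for linear optimization. J. Optim. Theory Appl. **145**, 271–288 (2010)
2. Roos, C.: A full-Newton step O(n) infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
3. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization: An Interior Point Approach. Wiley, Chichester (1997)
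4. Castillo, I., Barnes, E.R.: Chaotic behavior of the affine scaling algorithm for linear programming. SIAM J. Optim. **11**(3), 781–795 (2000)
5. Bruin, H., Fokkink, R., Gu, G., Roos, C.: On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108 (2014)
6. Fearnley, J., Savani, R.: The complexity of the simplex method. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 201–208 (2015)
7. Blum, L., Shub, M., Smale, S.: On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines. Bull. Am. Math. Soc. **21**, 1–46 (1989)
8. Moore, C.: Unpredictability and undecidability in dynamical systems. Phys. Rev. Lett. **64**, 2354–2357 (1990)
9. Moosbrugger, M.: Positivity is undecidable for polynomial maps. arXiv:2612.22225 (2026)
10. Tao, T.: On the universality of potential well dynamics. Dyn. Partial Differ. Equ. **14**, 219–238 (2017)
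11. Conway, J.H.: Unpredictable iterations. In: Proc. 1972 Number Theory Conference, pp. 49–52. University of Colorado, Boulder (1972)
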